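\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\title{\bf Exact Convergence Rates and a Central Limit Criterion for Replica Exchange on Disconnected Implicit Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure on a disconnected implicit manifold can be sampled by exchanging states between a constrained (cold) chain and a relaxed (hot) Hamiltonian Monte Carlo chain. The convergence theorem of Wang and Han for this sampler assumes that both updates are suitably irreducible, and it gives no rate. We determine the rates for compact manifolds, bounded exchange domains and steep relaxed potentials, at every step size and trajectory length. When the relaxed potential is a polynomial of degree $d>2$ with positive leading form, the joint law after $t$ sweeps is at total variation distance $\exp\{-(\kappa+o(1))(\log t)^{d/(2d-2)}\}$ from equilibrium, with $\kappa$ explicit. The law of the cold chain converges much faster, at rate $t^{-1+o(1)}$, and the exponent $1$ is optimal on disconnected manifolds. These results need no irreducibility assumption. If the cold update mixes within components, we show that averages along the cold chain satisfy a central limit theorem exactly when the observable has the same mean on every component. Finally, recording the cold chain only while the hot chain lies in a fixed ball gives uniform geometric convergence and a central limit theorem for every bounded observable.
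\end{abstract}

\section{Introduction}\label{sec1}

Nonlinear constraints often define a manifold $\M=\{\xi=0\}$ with several components. The two mirror images of a rigid molecule are a typical example. Constrained Hamiltonian Monte Carlo (CHMC) with small steps stays on the component where it starts, so it cannot estimate how a target measure $\mu$ divides its mass among the components.

\citet{WH} address this with a second, hot chain. It runs ordinary Hamiltonian Monte Carlo (HMC) in the ambient space, with the constraint replaced by a penalty $|\xi|^2/\varepsilon$. At the end of each sweep, the constrained cold chain may trade its position for the projection of the hot state. Their main result, Theorem~4.4, asserts that the joint chain converges in total variation, provided the hot update is irreducible and the cold update is irreducible on each component.

That statement leaves open how fast the cold chain approaches $\mu$, and whether its averages have errors of order $t^{-1/2}$. There is reason for doubt. Quadratic constraints already give a quartic penalty, for which the leapfrog integrator is unstable far from the origin. The hot chain can then reject for a very long time, and meanwhile the cold chain cannot change component.

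In this paper we answer these questions without modifying the sampler. For a simple summary, let $\M$ be compact, let exchanges be confined to a bounded set, and let the relaxed potential be a polynomial of degree $d>2$ with positive leading form. The following hold for every initial state and all values of the tuning parameters.
\begin{enumerate}
\item Observed at the sweeps when the hot state lies in a fixed ball, the cold chain converges to $\mu$ geometrically, uniformly in the initial state (Theorem~\ref{thm:conv}).
\item At deterministic times $t$, the joint law converges at the exact rate
\[
\exp\{-(\kappa+o(1))(\log t)^{d/(2d-2)}\}.
\]
The cold marginal converges at rate $t^{-1+o(1)}$. No larger exponent is possible when the cold update cannot cross between components (Theorem~\ref{thm:rates} and Corollary~\ref{cor:poly}).
\item Suppose that the cold update stays within components and mixes on each. Ordinary averages then obey a central limit theorem (CLT) if and only if the observable has the same mean on all components. Otherwise they have no polynomial rate at all. Averages over the sweeps in item~1 always obey a CLT (Theorem~\ref{thm:clt}).
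\end{enumerate}

The proofs have two main ingredients. One is a pair of matching bounds on the HMC kernel, valid for any number of leapfrog steps. The other is the product form of the invariant law. In equilibrium the cold state has law $\mu$ even while the hot state is trapped, so the slowest part of the joint error cancels from the cold marginal.

Section~\ref{sec2} discusses earlier work, and Section~\ref{sec3} fixes the setting. The results are proved in Section~\ref{sec4} and applied to two examples in Section~\ref{sec5}. Section~\ref{sec6} describes their limits.

\section{Related Work}\label{sec2}

The sampler, including its exchange map and Jacobian, is due to \citet{WH}. Moves between soft and hard constraints appear earlier in \citet{Mag}. Other ways of reaching distinct components include multiple projections \citep{LSZ} and entropy-based resampling \citep{BBT}. Spectral gap bounds for ordinary parallel tempering are given by \citet{WSH}, \citet{LS}, \citet{Son} and \citet{Rud}. In our main regime the chain is not geometrically ergodic, so a different analysis is needed.

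The loss of geometric ergodicity for light tails goes back to \citet{RT} for one leapfrog step and to \citet{LBBG} for HMC. We use the latter authors' observation that unstable leapfrog iterates keep growing. For one small leapfrog step, \citet{BH} prove geometric decay up to a small remainder. These papers do not identify the rate at a fixed step size. \citet{DMS} deduce irreducibility of HMC from surjectivity of its position map, and the threshold $1-\cos(\pi/L)$ with its Gaussian resonance appears in \citet{DGKSV}. Both works assume a Lipschitz gradient, which fails here. We obtain surjectivity from the classical discrete action principle \citep{MW}.

We also use splitting, induced chains and bounded solutions of the Poisson equation, all standard \citep{Num}. That two copies of a chain can merge faster than either reaches equilibrium goes back to \citet{Pit}. The picture of long rejection periods as traps is that of \citet{Bou}, and general criteria for failure of the CLT are developed by \citet{BMR}.

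\section{Background}\label{sec3}

Let $\M=\{q\in\R^n:\xi(q)=0\}$, with surface measure $\sigma_\M$. For fixed $\varepsilon>0$ define
\[
\mu(dq)\propto e^{-V(q)}\sigma_\M(dq),\qquad
\pi_\varepsilon(dx)\propto e^{-U(x)}dx,\qquad
U=V+\frac{|\xi|^2}{\varepsilon},\qquad \Pi=\mu\otimes\pi_\varepsilon .
\]
The following is assumed throughout.

\begin{assumption}[Constraint and potential]
The maps $\xi:\R^n\to\R^m$ and $V:\R^n\to\R$ are smooth, $\M$ is nonempty, and $\nabla\xi$ has rank $m$ on $\M$. Both measures are normalizable and $U$ is bounded below. After adding a constant, $U\ge1$.
\end{assumption}

We write $\tv{\lambda}=\sup_A|\lambda(A)|$, and $|A|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. They may depend on the model, the tuning parameters, and any fixed exponent or compact set, but not on time or on the state.

\subsection{Hamiltonian Monte Carlo}

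Fix a step size $h>0$ and a number of steps $L\ge1$. From position $y_0=x$ and momentum $p$, the leapfrog positions are
\begin{equation}\label{eq:leap}
y_1=x+hp-\tfrac{h^2}{2}\nabla U(x),\qquad
y_{j+1}=2y_j-y_{j-1}-h^2\nabla U(y_j).
\end{equation}
The final momentum is $p_L=(y_L-y_{L-1})/h-\frac h2\nabla U(y_L)$. Put $Y_x(p)=y_L$ and $J_x(p)=\det\partial_pY_x(p)$, and let
\[
\mathcal E(x,p)=\max\{U(x)+\tfrac12|p|^2,\ U(y_L)+\tfrac12|p_L|^2\}.
\]
The HMC kernel is $H(x,\cdot)=H^\circ(x,\cdot)+(1-\alpha(x))\delta_x$. Here
\begin{equation}\label{eq:H}
H^\circ g(x)=(2\pi)^{-n/2}\int g(Y_x(p))\,e^{U(x)-\mathcal E(x,p)}\,dp
\end{equation}
describes the accepted moves, and $\alpha=H^\circ1$ is the acceptance probability. The kernel $H$ preserves $\pi_\varepsilon$. By the area formula, for closed $\Gamma\subset\R^n$ and Borel $g\ge0$,
\begin{equation}\label{eq:area}
\int_\Gamma g(Y_x(p))\,|J_x(p)|\,dp\ \ge\ \int_{Y_x(\Gamma)}g(y)\,dy .
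\end{equation}

\subsection{Constrained Hamiltonian Monte Carlo}

CHMC with a reverse projection check preserves $\mu$ \citep{LRS}. Unless stated otherwise, this is the only property we use. Thus the cold kernel $P_\mu$ is any Markov kernel on $\M$ with $\mu P_\mu=\mu$. We call it \emph{confined} if it never moves between components.

\subsection{Challenges}

Two steps in the proof of Theorem~4.4 of \citet{WH} are not available to us. That proof uses irreducibility of $P_\mu$ on the whole of $\M$, which fails for a confined kernel on a disconnected manifold. It also treats a product of reversible kernels as reversible, which holds only when they commute. We therefore prove convergence afresh, and we neither use nor claim reversibility of the full kernel.

A further difficulty arises for $L\ge2$. The map $Y_x$ can have critical points, so accepted moves need not have a bounded density. Estimates in equilibrium then do not pass directly to a fixed initial state.

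\section{Method}\label{sec4}

By the tubular neighborhood theorem, $\Theta(q,v)=q+\nabla\xi(q)v$ is a diffeomorphism from an open neighborhood $O$ of $\M\times\{0\}$ in $\M\times\R^m$ onto an open subset of $\R^n$. In these coordinates $\pi_\varepsilon$ has a positive continuous density $\varpi(q,v)$ with respect to $\mu(dq)\,dv$. When $(q,v),(q',v)\in O$, the exchange of \citet{WH} with its exact Jacobian is the move
\begin{equation}\label{eq:swap}
(q,\Theta(q',v))\longmapsto(q',\Theta(q,v)),\qquad
\text{accepted with probability }\min\Bigl\{1,\frac{\varpi(q,v)}{\varpi(q',v)}\Bigr\}.
\end{equation}
The exchange map is an involution of an admissible domain $\mathcal D$ that contains these states and possibly others. Outside $\mathcal D$ nothing moves. The resulting Metropolis kernel $E$ preserves $\Pi$.

One sweep consists of $K\ge1$ updates of each chain followed by an exchange. With kernels composed from left to right, its kernel is
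\[
P=TE,\qquad T=P_\mu^K\otimes H^K .
\]
This is Algorithm~4 of \citet{WH}, and $\Pi P=\Pi$. We write $Z_t=(q_t,x_t)$ for the state after $t$ sweeps.

\subsection{Tubular Relaxation}

We first study the hot chain alone. Its irreducibility follows from a condition on the growth of $U$:
\begin{equation}\label{eq:nonres}
L=1,\quad\text{or}\quad
\liminf_{|x|\to\infty}\frac{h^2U(x)}{|x|^2}>1+\cos\frac\pi L,\quad\text{or}\quad
\limsup_{|x|\to\infty}\frac{h^2U(x)}{|x|^2}<1-\cos\frac\pi L .
\end{equation}

\begin{proposition}[Connecting trajectories]\label{prop:onto}
Assume \eqref{eq:nonres}. Then every $Y_x$ maps onto $\R^n$. For each closed ball $B$ and each $K\ge1$ there is $b>0$ such that $H^K(x,\cdot)\ge b\,\pi_\varepsilon(\cdot\mid B)$ for all $x\in B$.
\end{proposition}

\begin{proof}
For $L=1$ the map $Y_x$ is an affine bijection. For $L\ge2$, fix $y_0=x$ and $y_L=y$, and consider
\[
\mathcal A(y_1,\dots,y_{L-1})=h^2\sum_{j=1}^{L-1}U(y_j)-\frac12\sum_{j=0}^{L-1}|y_{j+1}-y_j|^2 .
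\]
Its critical points satisfy the recursion in \eqref{eq:leap}. Each gives a solution $p=(y_1-x)/h+\frac h2\nabla U(x)$ of $Y_x(p)=y$. The quadratic part of $\frac12\sum|y_{j+1}-y_j|^2$ in the interior variables has eigenvalues $1-\cos(j\pi/L)$, $1\le j<L$. Under \eqref{eq:nonres}, $\mathcal A$ therefore tends to $+\infty$, or to $-\infty$, at infinity, uniformly for $x,y\in B$. So it has an extremum, which stays in a bounded set.

In all cases there is thus a closed ball $\Gamma$ with $Y_x(\Gamma)\supset B$ for every $x\in B$. Both $\mathcal E$ and $|J|$ are bounded on $B\times\Gamma$. Now \eqref{eq:H} and \eqref{eq:area} give $H(x,A)\ge c|A\cap B|$ for $x\in B$, and we iterate this bound.
\end{proof}

Neither inequality in \eqref{eq:nonres} can be made non-strict. Let $L\ge2$ and $h^2U(x)=(1\pm\cos(\pi/L))|x|^2+\text{const}$. Then \eqref{eq:leap} gives $Y_x(p)\in\{x,-x\}$. If $\xi$ is the first coordinate, both HMC and the exchange conserve $|\xi(x)|$, so $P$ does not converge.

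For exact rates we need the potential to be steep.

\begin{assumption}[Steep relaxation]\label{ass:steep}
We have $|\nabla U(x)|^2/U(x)\to\infty$ as $|x|\to\infty$, and $\|\nabla^2U\|\le e^{CU}$ on $\R^n$.
\end{assumption}

The rates will be expressed through
\[
W(x)=\frac{h^2}{8}|\nabla U(x)|^2,\qquad \Psi(s)=\pi_\varepsilon\{W>s\}.
\]
The number $W(x)$ is the kinetic energy needed to cancel the force in the first leapfrog step. Assumption~\ref{ass:steep} implies
\begin{equation}\label{eq:growth}
|x|^2=o(U(x)),\qquad U(x)=o(W(x))\qquad(|x|\to\infty).
\end{equation}
The second relation is immediate. For the first, fix $\lambda>0$ and let $y$ minimize $\sqrt{U(y)}+\lambda|y-x|$. Then $|\nabla\sqrt U(y)|\le\lambda$, so $|y|\le R_\lambda$ with $R_\lambda$ independent of $x$. Hence $\sqrt{U(x)}\ge\lambda(|x|-R_\lambda)$. In particular, \eqref{eq:nonres} holds for all $h$ and $L$.

\begin{proposition}[Matching kernel bounds]\label{prop:kernel}
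Let Assumption~\ref{ass:steep} hold, and put $w(x,y)=\max\{W(x),W(y)\}$. For each $\delta\in(0,1)$ there is a nondegenerate Gaussian measure $\gamma$ such that, for all $x$ and all Borel $g\ge0$,
\begin{align}
H^\circ g(x)&\ge c\int e^{-(1+\delta)w(x,y)}g(y)\,dy,\label{eq:low}\\
H^\circ g(x)&\le C\int e^{-(1-\delta)w(x,Y_x(p))}g(Y_x(p))\,\gamma(dp).\label{eq:up}
\end{align}
In particular $ce^{-(1+\delta)W}\le\alpha\le Ce^{-(1-\delta)W}$.
\end{proposition}

\begin{proof}
We begin with \eqref{eq:low}. Fix $x,y$, and write $w=w(x,y)$ and $r=1+|x|^2+|y|^2$. Join $x$ to $y$ by a trajectory that minimizes $\mathcal A$; for $L=1$ there is nothing to choose. We have $\mathcal A\le\mathcal A(0)\le C$ and
\[
\frac12\sum_{j=0}^{L-1}|y_{j+1}-y_j|^2\le r+2\sum_{j=1}^{L-1}|y_j|^2\le Cr+\frac{h^2}2\sum_{j=1}^{L-1}U(y_j).
\]
Hence $U(y_j)+|y_j|^2\le Cr$ for $0<j<L$. Both end momenta then have norm at most $\sqrt{2w}+C\sqrt r$. Differentiating \eqref{eq:leap} in $p$ involves only the Hessians at interior points, so $|J_x(p)|\le e^{Cr}$. By \eqref{eq:growth}, the quantities $r$, $U(x)$ and $U(y)$ are at most an arbitrarily small multiple of $w$ plus a constant. Therefore this trajectory satisfies
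\[
e^{-\mathcal E(x,p)}\ge c\,e^{-(1+\delta)w(x,Y_x(p))}|J_x(p)| .
\]
Let $\Gamma$ be the closed set of all $p$ satisfying this inequality. We have shown that $Y_x(\Gamma)=\R^n$, and \eqref{eq:low} follows from \eqref{eq:H} and \eqref{eq:area}.

For \eqref{eq:up}, we claim that every trajectory satisfies
\begin{equation}\label{eq:energy}
\mathcal E(x,p)\ge(1-\delta)\,w(x,Y_x(p))-C .
\end{equation}
Reversing a trajectory leaves $\mathcal E$ unchanged. It thus suffices to prove $\mathcal E\ge(1-\delta)W(x)$ for large $|x|$. This is clear if $|p|\ge(1-\delta/2)\sqrt{2W(x)}$. Otherwise \eqref{eq:leap} and \eqref{eq:growth} give
\[
|y_1|\ge\tfrac{h\delta}{2}\sqrt{2W(x)}-|x|\ge\tfrac{h\delta}{4}\sqrt{2W(x)}\ge|x| .
\]
For large $|y|$ we have $h^2|\nabla U(y)|\ge4|y|$. So $|y_j|\ge|y_{j-1}|\ge|x|$ implies $|y_{j+1}|\ge|y_j|$. Thus $|y_L|\ge c\sqrt{W(x)}$, and \eqref{eq:growth} gives $U(y_L)\ge W(x)$. This proves \eqref{eq:energy}.

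Now split $\mathcal E=(1-\delta)\mathcal E+\delta\mathcal E$, and use \eqref{eq:energy}, $\mathcal E\ge|p|^2/2$ and $U\le\delta W+C$. We obtain
\[
e^{U(x)-\mathcal E(x,p)}\le Ce^{-(1-3\delta)w(x,Y_x(p))}e^{-\delta|p|^2/2}.
\]
Replacing $\delta$ by $\delta/3$ gives \eqref{eq:up}.
\end{proof}

\begin{lemma}[Traps]\label{lem:trap}
Under Assumption~\ref{ass:steep}, $\Psi(s)=e^{-o(s)}$ as $s\to\infty$. Moreover, let $B$ and $F$ be compact and let $\delta>0$. For all large $t$ and all initial points in $F$, the following has probability at least $t^{-1-\delta}$: the first hot update lands outside $B$, and the next $Kt$ proposals are rejected.
\end{lemma}

\begin{proof}
Fix $\delta'\in(0,1)$ and let $A_s=\{s<W<(1+\delta')s\}$. On $\{W\le2s\}$ we have $U=o(s)$ uniformly, and hence $\|\nabla^2U\|\le e^{o(s)}$. For large $s$, choose $x$ with $W(x)=(1+\delta'/2)s$. Along the segment from $x$ to a nearest point outside $A_s$, the value of $|\nabla U|$ changes by at least $c\sqrt s$. So $A_s$ contains a ball of radius $e^{-o(s)}$, and both $|A_s|$ and $\pi_\varepsilon(A_s)$ are at least $e^{-o(s)}$.

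Take $s=(1+\delta')\log t$. By \eqref{eq:low}, the first update lands in $A_s$ with probability at least $t^{-(1+\delta')^3-o(1)}$. For large $t$ this set is disjoint from $B$, and $\alpha=o(1/t)$ on it by Proposition~\ref{prop:kernel}. Choosing $\delta'$ small completes the proof.
\end{proof}

The next result shows that the exponent $1$ in this lemma is exact, uniformly over initial points. We say that we are in the \emph{regular case} if $L=1$ or $U$ is a polynomial.

\begin{proposition}[Return times]\label{prop:return}
Let Assumption~\ref{ass:steep} hold in the regular case. Let $\sigma^H$ be the first time $i\ge1$ at which the chain with kernel $H$ lies in a given closed ball $B$. Then $\sup_{x\in F}\EE_x(\sigma^H)^\theta<\infty$ for every compact $F$ and every $\theta\in(0,1)$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1/2)$ and take $\gamma$ from Proposition~\ref{prop:kernel}. We first show that for some $\eta\in(0,1)$ independent of $\delta$,
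\begin{equation}\label{eq:anti}
\gamma\{p:Y_x(p)\in A\}\le C(1+|x|)^C|A|^\eta\qquad\text{for all $x$ and Borel $A$}.
\end{equation}
For $L=1$ this holds with $\eta=1/2$, because $Y_x(p)$ has a uniformly bounded density. Suppose that $U$ is a polynomial, and let $D\ge1$ bound the degree of $J_x$ in $p$. Since $Y_x$ is onto, Sard's theorem shows that $J_x\not\equiv0$. Thus $\int J_x^2\,d\gamma$ is a strictly positive polynomial in $x$. Its reciprocal is continuous and semialgebraic, so it grows at most polynomially \citep{BCR}. The inequality of \citet{CW} states that
\[
\gamma\{|f|\le\lambda\|f\|_{L^2(\gamma)}\}\le CD\lambda^{1/D}
\]
for nonzero polynomials $f$ of degree at most $D$. By B\'ezout's theorem, the number of solutions of $Y_x(p)=y$ with $J_x(p)\ne0$ is bounded independently of $x,y$. We apply the first fact on $\{|J_x|\le\lambda\}$ and the area formula on its complement, and get
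\[
\gamma\{Y_x\in A\}\le C(1+|x|)^C\lambda^{1/D}+C|A|/\lambda .
\]
For $0<|A|\le1$ take $\lambda=|A|^{1/2}$, and for $|A|=0$ let $\lambda\to0$. This proves \eqref{eq:anti} with $\eta=1/(2D)$, the case $|A|>1$ being trivial.

Let $\sigma^0$ be the first time $i\ge0$ in $B$. For a large integer $t$, put
\[
\psi(x)=\EE_x[\sigma^0\wedge t],\qquad s=2\log t,\qquad
\varphi=\psi e^{-W}\one_{\{W\le s\}},\qquad \Lambda=\sup\varphi\le t .
\]
We bound $\int\varphi$ and then use \eqref{eq:anti} to bound $\Lambda$. Kac's inequality gives $\int_B\EE_x\sigma^H\,\pi_\varepsilon(dx)\le1$. Since $\EE_x\sigma^H\ge H\psi(x)$, \eqref{eq:low} yields $\int e^{-(1+\delta)W}\psi\,dy\le C$. Hence $\int\varphi\,dy\le Ct^{2\delta}$.

On $\{W\le s\}$ we have $(1+|x|)^C\le Ct^\delta$ by \eqref{eq:growth}. For such $x$, Markov's inequality and \eqref{eq:anti} give
\[
\int\varphi(Y_x(p))\,\gamma(dp)\le Ct^\delta\int_0^\Lambda(t^{2\delta}/u)^\eta\,du\le Ct^{3\delta}\Lambda^{1-\eta}.
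\]
We insert this in \eqref{eq:up}, and use $\psi\le t$ on $\{W>s\}$, to obtain
\[
H^\circ\psi(x)\le Cte^{-(1-\delta)s}+Ce^{\delta s}t^{3\delta}\Lambda^{1-\eta}\le Ct^{5\delta}(1+\Lambda^{1-\eta}).
\]
The one-step inequality $\psi\le1+H\psi$ is the same as $\alpha\psi\le1+H^\circ\psi$. Also $e^{-W}\le Ct^{2\delta}\alpha$ on $\{W\le s\}$. It follows that $\Lambda\le Ct^{7\delta}(1+\Lambda^{1-\eta})$, and so $\Lambda\le Ct^{7\delta/\eta}$. For $x\in F$ we conclude that
\[
t\,\PP_x(\sigma^H\ge t)\le\EE_x[\sigma^H\wedge t]\le1+\psi(x)+H^\circ\psi(x)\le Ct^{12\delta/\eta}.
\]
Since $\delta$ is arbitrary and $\eta$ is fixed, the result follows.
\end{proof}

\subsection{Replica Exchange}

The quantitative results use the following assumption. \citet{WH} impose compactness of $\mathcal D$ in their bias theorem, and suggest enforcing it by a cutoff on $|v|$.

\begin{assumption}[Bounded exchanges]\label{ass:bdd}
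The manifold $\M$ is compact and $\mathcal D$ is bounded.
\end{assumption}

Under this assumption we fix a closed ball $B$ with $\mathcal D\subset\M\times B$ and $\pi_\varepsilon(B)\ge3/4$, and we set
\[
\B=\M\times B,\qquad \nu=\Pi(\cdot\mid\B)=\mu\otimes\pi_\varepsilon(\cdot\mid B).
\]
The kernel $E$ keeps $\B$ inside itself and fixes every state outside it. Hence $\nu E=\nu$. Choose $\rho>0$ with $\M\times\{|v|\le\rho\}\subset O$, take $b$ from Proposition~\ref{prop:onto}, and define
\[
a=\int_{|v|<\rho}\min_{q\in\M}\varpi(q,v)\,dv>0,\qquad \beta=ab^2 .
\]

\begin{lemma}[Two sweeps refresh both chains]\label{lem:minor}
Let \eqref{eq:nonres} and Assumption~\ref{ass:bdd} hold.
\begin{enumerate}
\item[(i)] We have $P^2(z,\cdot)\ge\beta\nu$ for $z\in\B$. Under Assumption~\ref{ass:steep}, also $P^2((q,x),\cdot)\ge ce^{-(1+\delta)W(x)}\nu$ for all $(q,x)$ and each $\delta\in(0,1)$.
\item[(ii)] Let $P_*$ be $P$ or $ET$, and let $\widetilde P$ be its first-return kernel on $\B$. Let $g$ be bounded and zero off $\B$, with $\nu g=0$. Then $\|\widetilde P^kg\|_\infty\le(1-\beta)^{\lfloor k/2\rfloor}\|g\|_\infty$, and $g=G-P_*G$ for some bounded $G$.
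\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:swap}, for every $q\in\M$ and Borel $A\subset\M$,
\[
\int E((q,x),A\times B)\,\pi_\varepsilon(dx\mid B)\ge\int_A\int_{|v|<\rho}\min\{\varpi(q',v),\varpi(q,v)\}\,dv\,\mu(dq')\ge a\mu(A).
\]
Suppose that $H^K(x,\cdot)\ge b'\pi_\varepsilon(\cdot\mid B)$. Then $P((q,x),A\times B)\ge ab'\mu(A)$, whatever the cold update does. From $(q_1,x_1)\in\B$, the kernel $T$ dominates $b\,P_\mu^K(q_1,\cdot)\otimes\pi_\varepsilon(\cdot\mid B)$. Since $P_\mu$ preserves $\mu$,
\begin{equation}\label{eq:TET}
TET((q,x),\cdot)\ge abb'\nu .
\end{equation}
We may take $b'=b$ on $B$. Under Assumption~\ref{ass:steep}, \eqref{eq:low} and Proposition~\ref{prop:onto} allow $b'=ce^{-(1+\delta)W(x)}$ everywhere. As $\nu E=\nu$, part (i) follows.

The proof of \eqref{eq:TET} counted only paths whose intermediate states lie in $\B$. Hence $\widetilde P^2(z,\cdot)\ge\beta\nu$ on $\B$ for both choices of $P_*$. The kernel $\widetilde P$ is sub-Markov, and it preserves $\nu$ because $P_*$ preserves $\Pi$. Thus $\widetilde P^2g=(\widetilde P^2-\beta\nu)g$ has $\nu$-mean zero and supremum norm at most $(1-\beta)\|g\|_\infty$. Iteration gives the first claim of (ii). For the second, let $\widetilde G=\sum_{k\ge0}\widetilde P^kg$. Define $G(z)$ as the expected value of $\widetilde G$ at the first visit of the $P_*$-chain to $\B$, time zero included, with value zero if there is no visit. Then $P_*G=\widetilde P\widetilde G$ on $\B$, and $P_*G=G$ elsewhere.
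\end{proof}

We now split the kernel $Q=P^2$. At each visit to $\B$, with probability $\beta$ the next state is drawn from $\nu$. Let $\tau\ge1$ be the time of the first state drawn in this way, and let $R=Q-\beta\one_\B\otimes\nu$. Iterating $\Pi=\beta\Pi(\B)\nu+\Pi R$ gives
\begin{equation}\label{eq:kac}
\EE_\nu\tau=\sum_{j\ge0}\nu R^j1\le\frac1{\beta\,\Pi(\B)} .
\end{equation}

\begin{lemma}[Merging]\label{lem:merge}
Let Assumptions~\ref{ass:steep} and~\ref{ass:bdd} hold in the regular case. For compact $F$ and $\theta\in(0,1)$, uniformly over $z\in\M\times F$,
\[
\EE_z\tau^\theta\le C,\qquad \tv{P^t(z,\cdot)-\nu P^t}\le C(1+t)^{-\theta}.
\]
\end{lemma}

\begin{proof}
Suppose that nonnegative variables $X_i$ have uniformly bounded moments of each order below $1$, and that $N$ has a geometric tail. For $\theta<\theta'<1$, subadditivity and H\"older's inequality give
\[
\EE\Bigl(\sum_{i\le N}X_i\Bigr)^\theta\le\sum_i(\EE X_i^{\theta'})^{\theta/\theta'}\,\PP(N\ge i)^{1-\theta/\theta'}\le C .
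\]
We use this twice. First let the $X_i$ be the successive waiting times, in single HMC updates, for the hot state to lie in $B$. Exchanges act only within $\B$, so Proposition~\ref{prop:return} bounds their moments. From any visit, the hot state remains in $B$ for the next $2K$ updates with probability at least $c$. The number $N$ of visits until one falls on a positive multiple of $2K$ therefore has a geometric tail. So the return time of the $Q$-chain to $\B$ has bounded moments of each order below $1$, uniformly on $\M\times(F\cup B)$. Next let the $X_i$ be these return times, and let $N$ count the returns until a draw from $\nu$ is made. This gives $\EE_z\tau^\theta\le C$.

Let $u_k$ be the renewal sequence generated by the law of $\tau$ under $\nu$. That law has finite mean by \eqref{eq:kac}, and it is aperiodic because $\PP_\nu(\tau=1)=\beta$. For such laws $\sum_k|u_{k+1}-u_k|<\infty$, by the Wiener lemma argument of \citet{EFP}. Decomposing at the last regeneration gives $\nu Q^k=\sum_{j\le k}u_{k-j}\,\nu R^j$. Hence $\tv{\nu Q^{k+1}-\nu Q^k}$ is summable. It is also nonincreasing, so it is $O(1/k)$. Given $\tau=j\le k$, the state at time $k$ has law $\nu Q^{k-j}$. Separating $\tau\le k/2$ from $\tau>k/2$, we get
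\[
\tv{Q^k(z,\cdot)-\nu Q^k}\le C\,\EE_z\min\{1,\tau/k\}\le Ck^{-\theta}.
\]
Odd $t$ are covered because $P$ contracts total variation.
\end{proof}

\subsection{Convergence Properties}

Our first theorem gives convergence with no irreducibility assumption on the cold kernel. Its part (i) allows $\M$ to be noncompact and to have infinitely many components. The positivity hypothesis on $H^K$ is the form of irreducibility used in the proof of \citet{WH}. By Proposition~\ref{prop:onto}, it holds automatically under \eqref{eq:nonres}.

\begin{theorem}[Convergence]\label{thm:conv}
Let $P_\mu$ be any kernel preserving $\mu$.
\begin{enumerate}
\item[(i)] Suppose that $H^K(x,A)>0$ for all $x$ whenever $|A|>0$. Then $P$ is $\Pi$-irreducible and aperiodic, and $\Pi$ is its only invariant probability. The set
\[
\mathcal G=\{z:\tv{P^t(z,\cdot)-\Pi}\to0\}
\]
has $\Pi$-measure one.
\item[(ii)] Let \eqref{eq:nonres} and Assumption~\ref{ass:bdd} hold, and let $\sigma_0<\sigma_1<\cdots$ be the sweeps $t\ge0$ with $x_t\in B$. For every $z\in\mathcal G$, we have $\sigma_k/k\to1/\pi_\varepsilon(B)\le4/3$ almost surely, and
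\[
\tv{\PP_z(q_{\sigma_k}\in\cdot)-\mu}\le(1-ab^2)^{\lfloor k/2\rfloor}\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi(A_0)>0$ and $g=E\one_{A_0}$, so that $\Pi g>0$. The set $A_1=\{q:\int g(q,y)\,dy>0\}$ has positive $\mu$-measure. By invariance, so does $A_2=\{q:P_\mu^K(q,A_1)>0\}$. The hypothesis on $H^K$ gives $P(z,A_0)=Tg(z)>0$ on $A_2\times\R^n$.

For any $q\in\M$, the points $\Theta(q',v)$ with $q'\in A_2$ and $(q,v),(q',v)\in O$ form a set of positive Lebesgue measure. From each of them, the exchange moves the cold state from $q$ into $A_2$ with positive probability. Thus $P(z,A_2\times\R^n)>0$ for all $z$, and consequently
\begin{equation}\label{eq:pos}
P^t(z,A_0)>0\qquad\text{for all $z$ and all $t\ge2$}.
\end{equation}
This proves irreducibility and aperiodicity. An irreducible aperiodic kernel with an invariant probability has no other, and converges to it in total variation from almost every state \citep[Theorem~1]{Tie}. Part (i) follows.

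Birkhoff's theorem gives the strong law for bounded functions under $\PP_\Pi$. The event that it holds is shift invariant, so it also has probability one from every $z\in\mathcal G$. This gives the limit of $\sigma_k/k$. The geometric bound is Lemma~\ref{lem:minor}(ii) applied to $g(q,x)=(\one_A(q)-\mu(A))\one_B(x)$.
\end{proof}

We now come to the main result, which concerns deterministic times.

\begin{theorem}[Exact rates]\label{thm:rates}
Let Assumptions~\ref{ass:steep} and~\ref{ass:bdd} hold, with arbitrary $h$, $L$, $K$ and any kernel $P_\mu$ preserving $\mu$. Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For $\Pi$-almost every $z$, and for every $z$ in the regular case,
\[
\tfrac12\,\Psi\bigl((1+\delta)\log t\bigr)\le\tv{P^t(z,\cdot)-\Pi}\le5\,\Psi\bigl((1-\delta)\log t\bigr)
\]
for all sufficiently large $t$. Both bounds are $t^{-o(1)}$.
\item[(ii)] In the regular case, for every compact $F\subset\R^n$ and all $t\ge1$,
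\[
\Delta_t(F):=\sup_{z\in\M\times F}\tv{\PP_z(q_t\in\cdot)-\mu}\le Ct^{-1+\delta}.
\]
\item[(iii)] In the regular case, suppose that $\M$ is disconnected and $P_\mu$ is confined. If the compact set $F$ strictly contains $B$, then $\limsup_{t\to\infty}t^{1+\delta}\Delta_t(F)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (i). By Lemma~\ref{lem:trap}, both bounds are $t^{-o(1)}$, so they absorb any error that decays polynomially.

For the lower bound let $s=(1+\delta)\log t$. For large $t$, the set $\M\times\{W>s\}$ avoids both $z$ and $\B$. It can then be entered only by an accepted hot move. By \eqref{eq:up} with $\delta/4$ in place of $\delta$, the probability of entering it within $t$ sweeps is at most $CKte^{-(1-\delta/4)s}\le Ct^{-\delta/2}$. Its $\Pi$-measure is $\Psi(s)$, which gives the lower bound.

For the upper bound let $s=(1-\delta)\log t$ and $k=\lfloor t/4\rfloor$. Run two $Q$-chains started from $\nu$ and from $\Pi$. Whenever both lie in $\M\times\{W\le s\}$, Lemma~\ref{lem:minor}(i) lets us merge them at the next step with probability $ct^{-1+\delta^2}$. At all times their laws are bounded by $\frac43\Pi$ and $\Pi$. By Markov's inequality, they have fewer than $k/2$ such opportunities in $k$ steps with probability at most $\frac{14}3\Psi(s)$. Hence
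\[
\tv{P^t(z,\cdot)-\Pi}\le\PP_z(\tau>k)+\tv{\nu Q^k-\Pi}\le\PP_z(\tau>k)+\tfrac{14}3\Psi(s)+e^{-ct^{\delta^2}} .
\]
In the regular case the first term is $O(t^{-1/2})$ for every $z$, by Lemma~\ref{lem:merge}. In general, \eqref{eq:kac} shows that $z\mapsto\EE_z\tau=\sum_jR^j1(z)$ is integrable under both $\nu$ and $\nu R$. It is therefore integrable under $\nu Q=\beta\nu+\nu R$. Since $\Pi\ll\nu Q$ by \eqref{eq:pos}, the first term is $O(1/t)$ for $\Pi$-almost every $z$.

We next prove (ii). Put $\theta=1-\delta$ and
\[
e_t=\tv{\PP_\nu(q_t\in\cdot)-\mu},\qquad \omega_j=\PP_\Pi(\sigma_0=j).
\]
We have $\omega_0\ge3/4$ and $\sum_{j\ge1}\omega_j\le1/4$. Stationarity makes $\omega_j$ nonincreasing, so $\omega_j=o(1/j)$.

Outside $\B$ no exchange takes place. The chain killed on entering $\B$ is thus the product of the cold chain and a killed hot chain. Because $\Pi$ is also a product,
\[
\PP_\Pi(q_t\in\cdot\,,\ \sigma_0>t)=\PP_\Pi(\sigma_0>t)\,\mu .
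\]
Subtracting this from $\PP_\Pi(q_t\in\cdot)=\mu$ gives the identity
\[
\sum_{j=0}^t\EE_\Pi\bigl[\PP_{Z_j}(q_{t-j}\in\cdot)-\mu\,;\ \sigma_0=j\bigr]=0 .
\]
The term $j=0$ has norm $\omega_0e_t$. In the other terms $Z_j\in\B$, so Lemma~\ref{lem:merge} gives a constant $C_1$ with
\begin{equation}\label{eq:conv}
\omega_0e_t\le\sum_{j=1}^t\omega_j\bigl(e_{t-j}+C_1(1+t-j)^{-\theta}\bigr).
\end{equation}
Splitting the following sum at $j=t/2$ yields
\[
\sum_{j=1}^t\omega_j(1+t-j)^{-\theta}\le\tfrac12(1+t)^{-\theta}+C\omega_{\lceil t/2\rceil}t^{1-\theta}=\bigl(\tfrac12+o(1)\bigr)(1+t)^{-\theta}.
\]
Let $\bar e_N=\max_{t\le N}(1+t)^\theta e_t$. By \eqref{eq:conv}, there is $t_0$ independent of $N$ such that $(1+t)^\theta e_t\le\frac34(\bar e_N+C_1)$ for $t_0\le t\le N$. Hence $\bar e_N\le\max\{\bar e_{t_0},3C_1\}$ for all $N$, that is, $e_t=O(t^{-\theta})$. Lemma~\ref{lem:merge} transfers this bound to all $z\in\M\times F$.

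For (iii), suppose on the contrary that $\Delta_t(F)\le C(1+t)^{-1-\delta}$. Let $\M_1$ be a component and $f=\one_{\M_1}-\mu(\M_1)$, regarded as a function of the cold state. Choose $z\in\M_1\times(F\setminus B)$. The cold state remains in $\M_1$ before time $\sigma_0$, so
\[
(1-\mu(\M_1))\,\PP_z(\sigma_0>t)=P^tf(z)-\EE_z\bigl[P^{t-\sigma_0}f(Z_{\sigma_0});\ \sigma_0\le t\bigr].
\]
Sum over $N\le t<2N$, and separate $\sigma_0\le N/2$ from $\sigma_0>N/2$. The right side sums to at most $CN^{-\delta}+C\PP_z(\sigma_0>N/2)$. This is $O(N^{-\delta})$ by Lemma~\ref{lem:merge}, since $\sigma_0\le2\tau$. By Lemma~\ref{lem:trap}, the left side sums to at least $cN\cdot N^{-1-\delta/2}$. For large $N$ this is a contradiction.
\end{proof}

For polynomial models the joint rate can be evaluated.

\begin{corollary}[Polynomial models]\label{cor:poly}
Let Assumption~\ref{ass:bdd} hold. Suppose that $U$ is a polynomial of degree $d>2$ whose homogeneous part $U_d$ of degree $d$ is positive away from the origin. Then Assumption~\ref{ass:steep} holds, and for every $z$,
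\[
\lim_{t\to\infty}\frac{-\log\tv{P^t(z,\cdot)-\Pi}}{(\log t)^{d/(2d-2)}}=\kappa:=\min_{|u|=1}U_d(u)\Bigl(\frac{8}{h^2|\nabla U_d(u)|^2}\Bigr)^{d/(2d-2)} .
\]
\end{corollary}

\begin{proof}
Euler's identity shows that $\nabla U_d\ne0$ away from the origin. So $U\sim U_d$ and $W\sim W_d:=h^2|\nabla U_d|^2/8\asymp|x|^{2d-2}$ at infinity, which gives Assumption~\ref{ass:steep}. Write $\zeta=d/(2d-2)$. By homogeneity, $\kappa=\min\{U_d(y):W_d(y)=1\}$; let $y_*$ attain this minimum.

On $\{W>s\}$ we have $U\ge(\kappa-o(1))s^\zeta$. Since $e^{-\delta U}$ is integrable, $\Psi(s)\le C\exp\{-(1-\delta)(\kappa-o(1))s^\zeta\}$. Conversely, for large $s$ the unit ball about $(1+\delta)s^{1/(2d-2)}y_*$ lies in $\{W>s\}$. On this ball $U\le((1+\delta)^d\kappa+o(1))s^\zeta$. As $\delta$ is arbitrary, $-\log\Psi(s)\sim\kappa s^\zeta$. Now apply Theorem~\ref{thm:rates}(i) and let $\delta\to0$.
\end{proof}

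The constant $\kappa$ does not depend on $L$, on $K$ or on the cold kernel. Tuning any of these therefore leaves the leading order unchanged.

It remains to treat estimators. For a bounded Borel function $f$ on $\M$, define the ordinary and the restricted average by
\[
\bar f_t=\frac1t\sum_{j<t}f(q_j),\qquad
\hat f_t=\frac{\sum_{j<t}f(q_j)\one_B(x_j)}{\sum_{j<t}\one_B(x_j)},
\]
with $0/0=0$. Normal limits below may have variance zero.

\begin{theorem}[Central limit criterion]\label{thm:clt}
Let \eqref{eq:nonres} and Assumption~\ref{ass:bdd} hold, and start the chain at any $z\in\mathcal G$.
\begin{enumerate}
\item[(i)] For every bounded $f$, $\sqrt t\,(\hat f_t-\mu f)$ converges in law to a centered normal variable.
\item[(ii)] Suppose also that Assumption~\ref{ass:steep} holds, and that $P_\mu$ is confined and uniformly ergodic on each component $\M_i$. If the means $\mu(f\mid\M_i)$ are all equal, then $\sqrt t\,(\bar f_t-\mu f)$ converges in law to a centered normal variable. If they are not all equal, then $t^\lambda(\bar f_t-\mu f)$ is not tight for any $\lambda>0$.
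\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $g=G-PG$ with $G$ bounded. Then $\sum_{j<t}g(Z_j)$ differs by a bounded amount from a martingale with bounded increments. Its averaged conditional variances converge to a constant by the strong law. The martingale CLT \citep[Corollary~3.1]{HH} then gives a normal limit for $t^{-1/2}\sum_{j<t}g(Z_j)$. By Lemma~\ref{lem:minor}(ii), this applies to $g=(f-\mu f)\one_\B$. The denominator of $\hat f_t$ is asymptotic to $t\pi_\varepsilon(B)$, so (i) follows.

For (ii), write $f-\mu f=f_0+f_1$, where $f_0$ has mean zero on each component and $f_1$ is constant on each component. There are finitely many components, so $g=\sum_{j\ge0}P_\mu^{Kj}f_0$ is bounded. Regarding it as a function of $(q,x)$, we have
\[
f_0=g-Tg=(g-Pg)+T(Eg-g).
\]
The function $Eg-g$ vanishes off $\B$ and has $\nu$-mean zero. By Lemma~\ref{lem:minor}(ii), it equals $G-ETG$ for a bounded $G$. Hence $f_0=(I-P)(g+TG)$, and $f_0$ satisfies the CLT. This settles the case $f_1=0$.

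Now suppose that $f_1$ takes a value $v\ne0$ on some $\M_i$, and put $\Sigma_t=\sum_{j<t}f_1(q_j)$. Assume that $t^\lambda(\bar f_t-\mu f)$ is tight; we may take $\lambda\le1/2$. Let $\ell_t=\lceil t^{1-\lambda/2}\rceil$. By the CLT for $f_0$, we have $\Sigma_t/\ell_t\to0$ in $\PP_z$-probability. The same holds under $\PP_\nu$, because $f_1$ is bounded and $\tv{P^j(z,\cdot)-\nu P^j}\to0$. Since $\ell_t$ increases to infinity, $\max_{k\le t}\PP_\nu(|\Sigma_k|>|v|\ell_t/8)\to0$. Lemma~\ref{lem:minor}(i) then gives, for large $t$,
\begin{equation}\label{eq:ott}
\PP_{z'}\bigl(|\Sigma_k|\le|v|\ell_t/4\bigr)\ge\beta/2\qquad\text{for all }z'\in\B,\ k\le t .
\end{equation}

By Lemma~\ref{lem:trap}, each visit to $\M_i\times B$ starts an excursion from $\B$ longer than $\ell_t$ with conditional probability at least $\ell_t^{-1-\delta}$. Choose $\delta$ so that $t\ell_t^{-1-\delta}\to\infty$. With probability tending to one, one of the first $\lfloor ct\rfloor$ such visits then starts a long excursion. For small $c$, the strong law shows that all these excursions end before time $t$, again with probability tending to one. The cold state stays in $\M_i$ during the long excursion, so $\Sigma$ changes by at least $|v|\ell_t$ across it.

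Thus, with probability tending to one, some $k\le t$ has $Z_k\in\B$ and $|\Sigma_k|\ge|v|\ell_t/2$. As in Ottaviani's inequality, we apply the strong Markov property and \eqref{eq:ott} at the first such $k$. This gives $\liminf_t\PP_z(|\Sigma_t|\ge|v|\ell_t/4)\ge\beta/2$, a contradiction.
\end{proof}

\section{Case Studies}\label{sec5}

We apply the results to two models of \citet{WH}, each with one relaxed chain and a bounded exchange domain. Both are polynomial, so every initial state belongs to $\mathcal G$.

\subsection{Synthetic Example}

Here $V$ is constant, and $\xi$ is the product of four quadratics that define disjoint ellipses with semi-axes $a_k,b_k$. The relaxed potential has degree $16$, with leading form
\[
U_{16}(x)=\varepsilon^{-1}\prod_{k=1}^4\bigl(x_1^2/a_k^2+x_2^2/b_k^2\bigr)^2 .
\]
This form is positive away from the origin. By Corollary~\ref{cor:poly}, the joint distance to equilibrium is $\exp\{-(\kappa+o(1))(\log t)^{8/15}\}$. The cold marginal is within $t^{-1+o(1)}$ of $\mu$.

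\subsection{Molecular Dynamics}

Let the columns of $X\in\R^{3\times3}$ be the three bond vectors, and put $G=X^\top X$. The constraints are $G_{ii}=1$ and $G_{ij}=-1/3$ for $i<j$, and $V$ is a multiple of $\det X$. The manifold has two components, distinguished by the sign of $\det X$. The leading form of the relaxed potential is $U_4=A/\varepsilon$, where $A=\sum_{i\le j}G_{ij}^2$.

Let $N=G+\operatorname{diag}G$, which is positive semidefinite. Direct calculation gives $\nabla A=2XN$, $\operatorname{tr}(GN)=2A$ and $\|N\|^2\le\operatorname{tr}N^2\le4A$. Therefore
\[
|\nabla A|^2=4\operatorname{tr}(GN^2)\le4\|N\|\operatorname{tr}(GN)\le16A^{3/2},
\]
with equality when only one column of $X$ is nonzero. Corollary~\ref{cor:poly} now gives
\[
\tv{P^t(z,\cdot)-\Pi}=\exp\Bigl\{-(1+o(1))\Bigl(\frac{\varepsilon}{4h^4}\Bigr)^{1/3}(\log t)^{2/3}\Bigr\}.
\]
Suppose that the cold kernel is as in Theorem~\ref{thm:clt}(ii). The observed frequency of one mirror image is then consistent, but it has no polynomial rate. The same frequency computed over the sweeps with $x_t\in B$ satisfies a CLT at rate $t^{-1/2}$.

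\section{Discussion}\label{sec6}

For steep relaxations, the speed of this sampler depends on what is measured. The joint law converges more slowly than every power of $t$, and the cold marginal converges with exponent one. The cold chain observed while the hot chain lies in $B$ converges geometrically. Ordinary averages lose the CLT for exactly those observables whose mean varies between components, and these are the observables that motivate the exchange. The restricted average removes this defect, at the cost of discarding at most a quarter of the sweeps in the long run.

The results have limits. They concern one relaxed chain and the exact Jacobian, so they do not cover a ladder of relaxations or the Gram approximation of \citet{WH}. Outside the steep regular case, we prove convergence from almost every state rather than from every state. The lower bound for the cold marginal holds along a subsequence of times. We also do not track how $a$ and $b$ depend on the dimension or on $\varepsilon$. Finally, the rates in Theorem~\ref{thm:rates} are asymptotic at fixed tuning parameters. Since $\kappa$ grows as $h$ decreases, a short run with a small step size may never meet a long trap.

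\end{document}
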